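\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{fact}[definition]{Fact}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{claim}[definition]{Claim}
\newtheorem{obs}[definition]{Observation}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}\hspace{.6em}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\SUM}{\operatorname{SUM}}
\newcommand{\View}{\operatorname{View}}
\newcommand{\Lag}{\operatorname{Lag}}
\newcommand{\mask}{\operatorname{mask}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}

\begin{document}

\title{Perfect Privacy for Lonely Parties:\\ On Randomizing {\em Who} Talks to {\em Whom}}
\author{Claude}
\date{Autonomous unpublished manuscript}
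\maketitle

\begin{abstract}
We study the number of messages that $n$ honest-but-curious parties, each holding a bit, need for secure function evaluation (SFE) with {\em perfect} security against coalitions of size $t$. For the binary sum, the classical answer $\Theta(nt)$ assumes a fixed communication pattern. We ask what happens when the parties may choose at random whom to talk to, and a coalition sees only its own channels. Although no error is allowed, the answer changes:
\begin{itemize}
\item The optimal expected number of messages is $\Theta(n+t^2)$.
\item The optimal worst-case number of messages is $\Theta(n+\sqrt{nt^3})$.
\end{itemize}
For $t<n/2$, the upperbounds hold for every function of $n$ bits and take a constant number of rounds. The lowerbounds hold, in any number of rounds, for every non-constant symmetric function and every non-trivial symmetric approximation of the sum. In particular, $O(n)$ messages suffice for a differentially private sum with constant error against $n^{1/3}$ colluding parties, and against $\sqrt n$ of them if messages are counted in expectation.
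\end{abstract}

\paragraph{Keywords.} Secure Function Evaluation, Message Complexity, Differential Privacy, Approximate Degree.

\section{Introduction}

A protocol for secure function evaluation (SFE) lets parties $p_1,\ldots,p_n$ compute a function of their inputs so that no $t$ of them learn more than the result. Combined with a differentially private function, it gives a differentially private protocol. Beimel, Nissim, and Omri~\cite{BNO} call this combination the {\em natural paradigm}, and examine its cost for the binary sum $\SUM(\x)=\sum_i x_i$. Building on Chor and Kushilevitz~\cite{CK93}, they show that SFE for a symmetric approximation of $\SUM$ takes $\Omega(nt)$ messages even if the error may be $n/4$. Randomized response, which is differentially private without being an SFE protocol for its output, takes only $2n$.

Their proof concerns {\em lonely} parties, those that talk to at most $t$ others. The neighbors of a lonely party form a legal coalition that sees all of its communication, so its input cannot influence the result. The proof assumes that the same channels are used in every execution.

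One may expect this assumption to be harmless. Choosing neighbors at random makes it unlikely that a given coalition surrounds a party. However, the party is still surrounded with positive probability, and perfect security tolerates no failure, however rare. This suggests the following question:
\begin{quote}
{\em Can a random communication pattern save more than a constant factor in messages when security and correctness are both perfect? If so, how much?}
\end{quote}
We show that it can, and determine the saving up to a constant factor. A coalition that surrounds a party need not {\em know} that it does. Rare executions in which the party talks to many others can cancel, exactly, what the coalition would learn in the common ones.

\subsection{Our Underlying Model}

We work in the model of~\cite{BNO} and drop only the requirement of a fixed pattern. The parties are honest-but-curious and computationally unbounded, each holds one bit, and there is no setup. They communicate in synchronous rounds over a complete network of untappable channels. The view of a coalition consists of its inputs, its coins, and the messages it receives. In particular, it does not observe whether two other parties communicate. This feature is necessary for our upperbounds (Remark~\ref{rem:visible}).

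We count the messages that are actually sent. There are now two natural measures: the {\em expected} number of messages on the worst input, and the {\em worst-case} number over all inputs and coins.

\subsection{Our Results}

The table gives the cost of computing $\SUM$ with perfect security against $t$ parties.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & Fixed pattern~\cite{CK93,BNO} & Worst case & Expected\\ \hline
Messages & $\Theta(nt)$ & $\Theta(n+\sqrt{nt^3})$ & $\Theta(n+t^2)$\\
$O(n)$ messages suffice iff & $t=O(1)$ & $t=O(n^{1/3})$ & $t=O(\sqrt n)$
\end{tabular}
\end{center}
The last two columns follow from more general results.
\begin{enumerate}
\item For $t<n/2$, every finite, possibly randomized, function of $n$ bits has constant-round protocols that attain the two bounds (Theorem~\ref{thm:upper}). Thus, $o(nt)$ messages suffice in {\em every} execution whenever $1\ll t\ll n$.
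\item Every symmetric randomized function whose output distribution depends on the input requires $\Omega(n+\sqrt{nt^3})$ messages in the worst case. If two of its output distributions are at constant statistical distance, it requires $\Omega(n+t^2)$ messages in expectation (Theorem~\ref{thm:lower}).
\item The advantage of randomized response over SFE for symmetric approximations persists exactly above the thresholds in the table. Below them, the natural paradigm achieves error $O(1/\eps)$ with $O(n)$ messages (Section~\ref{sec:sum}).
\end{enumerate}
We do not optimize constants or local computation, and our general protocols send long messages. For parity, the expected number of {\em bits} sent is $O(n+t^2)$.

\subsection{Techniques}

Our protocols encode a bit as the parity of the number of helpers that a party contacts. If this number has the same first $t$ moments for both values of the bit, then any $t$ helpers learn nothing. This can be arranged with only $O(1+t^2/n)$ helpers on average. A fixed expander then connects the helpers to a committee of $O(t)$ parties. For the worst-case bound, the committee draws the whole pattern in advance. It correlates the rare expensive events so that few of them occur together, while every coalition perceives them as independent.

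For the lowerbounds, we first show that the communication of a party must often determine its input. A polynomial approximation argument then shows that if the party has $d$ neighbors on average and never more than $D$, then $dD=\Omega(t^2)$. Taking $D=n$ gives the expected bound. If the protocol never sends more than $M$ messages, we use a quarter of the coalition to condition on an event in which every other party has $O(M/t)$ neighbors. This gives the worst-case bound.

\subsection{Related Work}

Chor and Kushilevitz~\cite{CK93} showed that about $n(t+1)/2$ messages are necessary and sufficient for modular addition with a fixed pattern. The bounds of~\cite{BNO} also cover protocols in which each channel is used with probability either zero or $\Omega(1)$. Their bound for differentially private protocols was strengthened by Chan, Shi, and Song~\cite{CSS12}. Damg{\aa}rd, Nielsen, Ostrovsky, and Ros\'en~\cite{DNOR16} prove $\Omega(nt)$ bounds under two ways of counting messages. As we understand their model, the adversary learns the communication pattern, and in that case our savings are indeed impossible. Sun~\cite{Sun26} recently determined the amortized cost of summing long inputs with messages of fixed lengths.

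Sparse random communication graphs are a standard tool when a negligible error is allowed~\cite{BGT13,CCG15,BCDH18}, and hidden traffic is central to~\cite{CCG15}. We know of no earlier perfectly secure protocol for the sum with $o(nt)$ messages.

Several of our tools are adapted from the study of approximate degree. Its connection to secret sharing is due to Bogdanov, Ishai, Viola, and Williamson~\cite{BIVW16}. Lemma~\ref{lem:mu} is a variant of \v{S}palek's dual polynomial for OR~\cite{Spa08} and of its rapidly decaying versions~\cite{BKT18}. Removing the mass of heavy inputs while preserving moments is an idea from~\cite{RS10,BKT18}, and the view of limited independence as a moment problem appears in~\cite{BGP12}. Lemma~\ref{lem:sparse} is in the spirit of Sherstov's extension theorem~\cite{She18}. We prove the versions that we need. Our use of expanders follows work on almost-everywhere computation~\cite{Upf92,GO08}.

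\subsection{Organization}

Section~\ref{sec:prelim} contains definitions and standard tools. Section~\ref{sec:examples} presents the basic encoding and applies it to parity. We construct the general protocols in Section~\ref{sec:upper} and prove the matching lowerbounds in Section~\ref{sec:lower}. Section~\ref{sec:sum} returns to differential privacy.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are to base 2. The letters $c,C$ denote positive absolute constants, which may differ between statements. The {\em weight} of a binary vector or matrix is its number of ones. We assume $1\le t\le n$ throughout.

\subsection{Secure Function Evaluation}

Messages and outputs are finite strings, protocols halt with probability one, and parties can sample uniformly from any finite set. We write $\View_T$ for the inputs, coins, and received messages of the parties in $T\subseteq[n]$. The following is equivalent to~\cite[Definition 6.1]{BNO}.

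\begin{definition}[SFE]
A protocol for a randomized function $\hat f$ on $\{0,1\}^n$ is {\em $t$-secure} if on every input $\x$ all parties output the same value, distributed as $\hat f(\x)$, and for every $T$ with $|T|\le t$ the distribution of $\View_T$ conditioned on output $o$ depends only on $o$ and $\x_T$.
\end{definition}

We call $\hat f$ {\em symmetric} if the distribution of $\hat f(\x)$ depends only on $\SUM(\x)$. A function is {\em finite} if its domain and range are finite and its output probabilities are rational.

\begin{fact}[\cite{IK02,ABT18}]\label{fact:mpc}
Every finite function of the inputs of $m>2t$ parties, possibly with a different output for each party, can be computed with perfect correctness and perfect security against $t$ honest-but-curious parties in $O(1)$ rounds, and hence with $O(m^2)$ messages.
\end{fact}

The randomized case reduces to the deterministic one by taking the coins to be a modular sum of random inputs. By modular composition~\cite{Can00}, we may analyze a call to such a protocol as a call to a trusted party.

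\subsection{Masking over an Expander}\label{sec:expander}

There is a constant $0<\alpha\le1$ such that for every $n$ some graph $H$ on $[n]$ with $O(n)$ edges has the following property: every set $A$ with $|A|\le n/2$ has at least $\alpha|A|$ neighbors outside $A$ (see~\cite{HLW06}). Fix such a graph and put
$$s=\lceil(1+1/\alpha)t\rceil .$$
Thus $2t\le s=O(t)$. In our constructions we assume $16s\le n$, as otherwise $O(n^2)$ messages are within our budget.

To {\em generate masks}, one endpoint of each edge $e$ sends the other a uniform string $\rho_e$, and $p_j$ sets $\mask_j=\bigoplus_{e\ni j}\rho_e$. Note that $\bigoplus_j\mask_j=0$.

\begin{claim}\label{clm:expander}
If $|T|\le t$, then $H-T$ has a component $B$ whose complement $L=[n]\setminus B\supseteq T$ has size at most $s$. For any $j^*\in B$, given the strings $\rho_e$ of all edges that are not inside $B$, the masks $(\mask_j)_{j\in B\setminus\{j^*\}}$ are uniform and independent.
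\end{claim}
\begin{proof}
All outside neighbors of a union of components lie in $T$. Hence, such a union has size either at most $t/\alpha\le n/16$ or more than $n/2$. If all components were of the first kind, some union would have size in $(n/16,n/8]$. So one component $B$ has size more than $n/2$, and the others have total size at most $t/\alpha$. For the second part, take a spanning tree of $B$ rooted at $j^*$. Once all other strings are fixed, the strings of the tree edges correspond bijectively to the masks of the non-root vertices.
\end{proof}

\subsection{Polynomials -- Basic Observations}

\begin{obs}\label{obs:pattern}
Choose a uniform vector of weight $k$ in $\{0,1\}^D$. The probability that $h$ given coordinates take given values is a polynomial in $k$ of degree $h$.
\end{obs}
Indeed, if $b$ of the values are ones, the probability is $(k)_b(D-k)_{h-b}/(D)_h$, in falling factorials.

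\paragraph{Lagrange polynomials.} For $0\le j\le m$, let $\Lag^m_j$ be the polynomial of degree $m$ that is $1$ at $j$ and $0$ on the rest of $\{0,\ldots,m\}$. For integers $k>m$,
\begin{equation}\label{eq:lag}
|\Lag^m_j(k)|=\binom kj\binom{k-j-1}{m-j}\le\min\left\{k^m,\ \binom kj2^{k-j}\right\}.
\end{equation}
Let $\nu$ be a finitely supported distribution on the non-negative integers, and let $z\ge m$. To {\em fold} the tail of $\nu$ beyond $z$ onto $\{0,\ldots,m\}$ is to delete the mass of all $k>z$ and add $\sum_{k>z}\nu(k)\Lag^m_j(k)$ to the mass of each $j\le m$. Folding preserves the moments of orders $0,\ldots,m$. The result is a distribution provided that no mass becomes negative.

\paragraph{Fej\'er polynomials.} For an integer $u\ge1$, the identity
$$\Phi_u(\sin^2\theta)=\left(\frac{\sin u\theta}{u\sin\theta}\right)^2=\frac1{u^2}\sum_{a,b=1}^u\cos(2(a-b)\theta)$$
defines a polynomial $\Phi_u$ of degree $u-1$ with rational coefficients and $\Phi_u(0)=1$. For $0\le y\le1$,
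\begin{equation}\label{eq:fejer}
\max\{0,\,1-u^2y\}\ \le\ \Phi_u(y)\ \le\ \min\{1,\,1/(u^2y)\}.
\end{equation}
The bound $1-u^2y$ follows from $\cos 2j\theta\ge1-2j^2\sin^2\theta$ and $\sum_{a,b}(a-b)^2\le u^4/6$.

\section{Motivating Examples}\label{sec:examples}

\subsection{Sharing a Bit with Few Messages}

A {\em ping} is a message with fixed content. Suppose that a party pings a uniform set of $k$ helpers. If its bit is $0$, it takes $k=0$ with probability $5/8$ and $k=4$ otherwise. If its bit is $1$, it takes $k=1$ with probability $15/16$ and $k=9$ otherwise. The parity of $k$ is always the bit. In both cases $\E[k]=3/2$ and $\E[k^2]=6$, so by Observation~\ref{obs:pattern} no two helpers learn anything. Yet the party usually contacts at most one helper.

The next lemma matches any number of moments while keeping $\E[k]$ bounded.

\begin{lemma}\label{lem:mu}
For every integer $\tau\ge1$ there is a rational distribution $\mu$ on $\{0,\ldots,D\}$, where $D=8\tau^2$, such that for $k\sim\mu$:
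\begin{enumerate}
\item[(a)] $\E[(-1)^kP(k)]=0$ for every polynomial $P$ of degree at most $\tau$.
\item[(b)] $\Pr[k>z]\le C\exp(-cz^{1/4})$ for all $z\ge0$. In particular, $\E[k]=O(1)$.
\item[(c)] $\mu(j)\ge c2^{-j}$ for $0\le j\le D/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N=2\tau$, let $u_a=\lceil\tau/(2a^2)\rceil$ for $a\ge1$, and let $Q=\prod_{a\ge1}\Phi_{u_a}$. All but finitely many factors equal $1$, and $\deg Q\le\sum_a\tau/(2a^2)<\tau$. For integers $|j|\le N$, put
$$g(j)=\binom{2N}{N+j}\binom{2N}{N}^{-1}Q(j^2/N^2).$$
Then $g(0)=1$. By~\eqref{eq:fejer}, the $a$th factor of $Q(j^2/N^2)$ lies in $[0,1]$ and is at most $(4a^2/j)^2$. This is at most $1/4$ when $a\le\sqrt{|j|/8}$. Hence
\begin{equation}\label{eq:decay}
0\le g(j)\le4^{-\lfloor\sqrt{|j|/8}\rfloor},
\end{equation}
and $1\le\sum_jg(j)\le C$. Draw $J$ with probabilities proportional to $g$. Independently, draw $G\in\{0,\ldots,N^2\}$ with $\Pr[G=i]$ proportional to $2^{-i}$. Let $\mu$ be the distribution of $k=J^2+G\le 2N^2=D$.

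For (a), fix $G=i$. The polynomial $j\mapsto Q(j^2/N^2)P(j^2+i)$ has degree less than $2N$, so its finite difference of order $2N$ vanishes. That is, $\sum_j(-1)^jg(j)P(j^2+i)=0$. Since $(-1)^k=(-1)^J(-1)^i$, we obtain (a). For (b), the event $k>z$ implies $|J|>\sqrt{z/2}$ or $G>z/2$, and we apply~\eqref{eq:decay} and the geometric tail of $G$. For (c), use $\mu(j)\ge\Pr[J=0]\Pr[G=j]$.
\end{proof}

\paragraph{The product matrix.} Let $\tau$ be a power of two with $1\le\tau\le\min\{s,n/(16s)\}$, and put $D=8\tau^2$ and $d=\lceil s/\tau\rceil\le 2s/\tau$. Then $dD\le n$, so for each $i\in[n]$ we can fix pairwise disjoint sets $A_{i,1},\ldots,A_{i,d}\subseteq[n]$ of size $D$. We call them the {\em blocks} of row $i$.

The {\em product matrix} $S\in\{0,1\}^{n\times n}$ is drawn as follows. Independently for each block $A_{i,a}$, draw $k\sim\mu$ and put ones in $k$ uniformly chosen positions of that block in row $i$. All other entries are zero. We denote the parity of row $i$ by $\pi_i$.

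\begin{claim}\label{clm:product}
The product matrix has independent rows and expected weight $O(nd)$. For every $i$ and every $L$ with $|L|\le s$, the bit $\pi_i$ is uniform and independent of $(S_{ij})_{j\in L}$. With the largest admissible $\tau$, the expected weight is $O(n+t^2)$.
\end{claim}
\begin{proof}
The bound $O(nd)$ follows from Lemma~\ref{lem:mu}(b). As $|L|\le d\tau$, some block of row $i$ meets $L$ in at most $\tau$ positions. By Observation~\ref{obs:pattern} and Lemma~\ref{lem:mu}(a), the parity of this block is uniform given its entries in $L$. The other blocks are independent of it, so the same holds for $\pi_i$ given all entries of the row in $L$. For the largest $\tau$ we have $d=O(1+s^2/n)$.
\end{proof}

\subsection{Parity -- $O(n+t^2)$ Bits in Expectation}

Using the largest admissible $\tau$, the parties compute $\bigoplus_ix_i$ in three rounds.
\begin{enumerate}
\item Each $p_i$ draws row $i$ of the product matrix conditioned on $\pi_i=x_i$, and pings every $p_j$ with $S_{ij}=1$. The parties also generate one-bit masks.
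\item Each $p_j$ sends to $p_1$ the bit $z_j=\mask_j\oplus\bigoplus_iS_{ij}$.
\item Party $p_1$ announces $\bigoplus_jz_j=\bigoplus_ix_i$.
\end{enumerate}
Conditioning on a uniform bit at most doubles the expected weight of a row, so $O(n+t^2)$ bits are sent on average.

For security, fix $T$ and take $B,L$ and some $j^*\in B$ from Claim~\ref{clm:expander}. By Claim~\ref{clm:product}, the rows in $T$ and the columns in $L$ can be sampled from $\x_T$ alone. Together with the strings $\rho_e$ of the edges not inside $B$, they determine $z_j$ for $j\in L$. Given all this, the bits $z_j$ for $j\in B\setminus\{j^*\}$ are uniform and independent, and the output determines $z_{j^*}$. This accounts for the entire view of $T$.

\section{Upperbounds for General Functions}\label{sec:upper}

We now compute arbitrary functions, and bound the number of messages in every execution. In Section~\ref{sec:reduction} we reduce both tasks to the construction of a sparse random matrix. In Section~\ref{sec:bounded} we construct a matrix whose weight is always small.

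\subsection{From Hiding Matrices to Protocols}\label{sec:reduction}

\begin{definition}[Hiding matrix]
A random matrix $S\in\{0,1\}^{n\times n}$ with rational probabilities is {\em hiding} if for all $T\subseteq L\subseteq[n]$ with $|L|\le s$, the row parities $(\pi_i)_{i\in L\setminus T}$ are uniform and independent given the rows in $T$ and the columns in $L$.
\end{definition}
By Claim~\ref{clm:product}, the product matrix is hiding.

\begin{lemma}\label{lem:reduction}
If $S$ is hiding, then every finite function $\hat f$ on $\{0,1\}^n$ has a $t$-secure constant-round protocol whose number of messages is at most $O(n+t^2)$ plus the weight of one sample of $S$.
\end{lemma}
\begin{proof}
The {\em committee} consists of $p_1,\ldots,p_{s+1}$. Since $s\ge2t$, it can use Fact~\ref{fact:mpc} at a cost of $O(t^2)$ messages per call. The protocol is as follows.
\begin{enumerate}
\item Each $p_j$ chooses uniform pads $\kappa_j\in\{0,1\}^n$ and $\kappa'_j\in\{0,1\}$. Let $v_j$ be a string of $n$ slots, with $(\kappa_j,\kappa'_j)$ in slot $j$ and zeros elsewhere. The parties generate masks and set $z_j=v_j\oplus\mask_j$. Each party {\em outside} the committee sends $z_j$ to $p_1$.
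\item The committee securely evaluates the following function of $z_1,\ldots,z_n$. The function recovers all pads from $\bigoplus_jz_j$ and samples $S$. It gives $p_1$ the strings $c_j=(\mbox{column $j$ of $S$})\oplus\kappa_j$ for all $j$. It gives the members uniform XOR shares of the vector $(\pi_i\oplus\kappa'_i)_{i\in[n]}$.
\item Party $p_1$ sends $c_j$ to $p_j$, who decrypts it and pings every $p_i$ with $S_{ij}=1$.
\item Each $p_i$ computes $\pi_i$ by counting its pings, and sends $y_i=x_i\oplus\pi_i\oplus\kappa'_i$ to $p_1$.
\item The committee securely evaluates the function that recovers $\x$ from the bits $y_i$ and the shares, and gives $p_1$ a sample of $\hat f(\x)$. Party $p_1$ announces it.
\end{enumerate}
Correctness and the message count are immediate.

For security, treat Steps 2 and 5 as calls to a trusted party. Fix $T$, take $B,L$ from Claim~\ref{clm:expander}, and let $j^*\in B$ be a committee member. One exists since $|L|\le s$. Note that $z_{j^*}$ is given only to the trusted party. Before Step 5, the view of $T$ is therefore a function of $\x_T$ and the following data:
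\begin{enumerate}
\item[(i)] the strings $z_j$ for $j\in B\setminus\{j^*\}$, and the shares of all members other than $j^*$;
\item[(ii)] the pairs $(c_j,y_j)$ for $j\in B$;
\item[(iii)] the pads of the parties in $L$, and the strings $\rho_e$ of the edges not inside $B$;
\item[(iv)] the rows of $S$ in $T$, its columns in $L$, and the bits $x_i\oplus\pi_i$ for $i\in L\setminus T$.
\end{enumerate}
By Claim~\ref{clm:expander} and the privacy of XOR sharing, (i) is uniform given $S$, all pads, and (iii). These determine (ii) and (iv). Next, the pads of $B$ make (ii) uniform given $S$ and (iii). The data in (iii) is uniform and independent of $S$. Finally, since $S$ is hiding, the distribution of (iv) does not depend on $\x$. Hence, the distribution of the view before Step 5 depends only on $\x_T$. Step 5 adds only the output, which is drawn with fresh coins.
\end{proof}

\subsection{Hiding Matrices of Bounded Weight}\label{sec:bounded}

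In this section, $\tau$ is the largest power of two not exceeding $\min\{s,\sqrt{n/(16s)}\}$. This value is admissible for the product matrix. Let $R=nd$ be the number of blocks. Then
\begin{equation}\label{eq:params}
sD\le n\qquad\mbox{and}\qquad R=O(n+\sqrt{nt^3}).
\end{equation}
Our goal is a hiding matrix whose weight is always $O(R)$. Simply discarding heavy samples of the product matrix would bias the parities, so we argue in three steps:
\begin{enumerate}
\item We split $\mu$ into levels. A block moves to level $\ell$ when a rare bit is set, and this bit cannot be detected from $4\ell$ entries of the block.
\item We choose the blocks so that any $s$ columns contain more than $4\ell$ entries of only a few blocks.
\item We draw the bits of each level with limited independence and a bounded number of ones.
\end{enumerate}

\begin{lemma}\label{lem:levels}
There is an absolute constant $\ell_0$ such that the following holds if $\log D>\ell_0$. There are rational distributions $\mu_\ell$ (for $\ell_0\le\ell\le\log D$) and $\eta_\ell$ (for $\ell_0<\ell\le\log D$) on $\{0,\ldots,2^\ell\}$ such that $\mu_{\log D}=\mu$,
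$$\mu_\ell=(1-4^{-\ell})\mu_{\ell-1}+4^{-\ell}\eta_\ell,$$
and $\mu_{\ell-1}$ and $\eta_\ell$ have the same moments up to order $4\ell$.
\end{lemma}
\begin{proof}
We go down from $\ell=\log D$, maintaining $|\mu_\ell(k)-\mu(k)|\le4^{-\ell}\mu(k)$ for $k\le2^\ell$. In particular, $\mu/2\le\mu_\ell\le2\mu$ in this range. Take $\ell_0\ge5$, so that $4\ell\le2^{\ell-1}\le D/2$ for the levels considered.

Obtain $\mu_{\ell-1}$ by folding the tail of $\mu_\ell$ beyond $2^{\ell-1}$ onto $\{0,\ldots,4\ell\}$. By~\eqref{eq:lag} and Lemma~\ref{lem:mu}(b),(c), the mass of each $j\le4\ell$ changes by at most
$$2^{4\ell^2}\cdot2C\exp(-c2^{(\ell-1)/4})\ \le\ \tfrac12\,4^{-\ell}\cdot c2^{-4\ell}\ \le\ \tfrac12\,4^{-\ell}\mu(j),$$
where the first inequality holds for all $\ell>\ell_0$ if $\ell_0$ is large enough. This maintains the invariant, and gives $0\le\mu_{\ell-1}\le(1+4^{-\ell})\mu_\ell$. Consequently, $\eta_\ell=4^\ell\left(\mu_\ell-(1-4^{-\ell})\mu_{\ell-1}\right)$ is non-negative. Both $\mu_{\ell-1}$ and $\eta_\ell$ have the moments of $\mu_\ell$ of orders $0,\ldots,4\ell$.
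\end{proof}

For $\ell\ge1$, put $K_\ell=\left\lceil eR4^{-\ell}+\frac s\ell\log\frac{en}s+1\right\rceil$.

\begin{lemma}\label{lem:blocks}
The blocks can be chosen so that for every $\ell\ge1$ and every $L$ with $|L|\le s$, fewer than $K_\ell$ blocks meet $L$ in more than $4\ell$ positions.
\end{lemma}
\begin{proof}
For each row independently, define the blocks by a uniform injection $[d]\times[D]\to[n]$. It suffices to consider $|L|=s$. Any $m$ given arguments of these injections are all mapped into $L$ with probability at most $(s/n)^m$. Let $h=4\ell+1$ and $K=K_\ell$. By~\eqref{eq:params}, the probability that each of $K$ given blocks meets $L$ in at least $h$ positions is at most
$$\left(\binom Dh(s/n)^h\right)^K\le(1/h!)^K\le16^{-\ell K}.$$
The probability of a failure at level $\ell$ is therefore at most
$$\binom ns\binom RK16^{-\ell K}\le\left(\frac{en}s\right)^s\left(\frac{eR}{K16^\ell}\right)^K\le\left(\frac{en}s\right)^s4^{-\ell K}\le4^{-\ell}.$$
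These bounds sum to less than $1$.
\end{proof}

\begin{lemma}\label{lem:bits}
For every integer $K\geq 1$ and rational $0<\delta\le1/2$, there is a rational distribution on $\{0,1\}^R$ whose weight never exceeds $K+22\delta R$, and in which any $K$ coordinates are independent, each being $1$ with probability $\delta$.
\end{lemma}
\begin{proof}
Assume $K<R$, as otherwise independent bits suffice. Let $\nu$ be the binomial distribution with parameters $R,\delta$, and fold its tail beyond $K+22\delta R$ onto $\{0,\ldots,K\}$. For $j\le K<k\le R$ and $v=k-j$, Equation~\eqref{eq:lag} gives
$$\frac{\nu(k)\,|\Lag^K_j(k)|}{\nu(j)}\le\binom{R-j}v\left(\frac{2\delta}{1-\delta}\right)^v\le\left(\frac{4e\delta R}v\right)^v .$$
In the tail we have $v>22\delta R$, so the last expression is at most $2^{-v}$. Thus, the mass of $j$ changes by at most $\nu(j)$, and the result is a distribution. Draw a weight from it, and then a uniform vector of that weight. By Observation~\ref{obs:pattern}, any $K$ coordinates are distributed as they are when the weight is binomial.
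\end{proof}

\begin{lemma}\label{lem:bounded}
There is a hiding matrix whose weight is always $O(n+\sqrt{nt^3})$.
\end{lemma}
\begin{proof}
If $\log D\le\ell_0$, the product matrix has weight at most $2^{\ell_0}R$ and we are done. Otherwise, use the blocks of Lemma~\ref{lem:blocks}. Independently for each level $\ell_0<\ell\le\log D$, draw one bit per block by Lemma~\ref{lem:bits}, with $\delta=4^{-\ell}$ and $K=K_\ell+sd$. Given all bits, fill the blocks independently. A block draws its weight from $\eta_\ell$, where $\ell$ is the highest level at which its bit is set, or from $\mu_{\ell_0}$ if there is no such level. Its ones are placed uniformly.

\paragraph{Weight.} The weight of the matrix never exceeds
$$2^{\ell_0}R+\sum_{\ell=\ell_0+1}^{\log D}2^\ell\left(K_\ell+sd+22R4^{-\ell}\right)=O\left(R+sdD+s\log\frac{en}s\sum_{\ell=1}^{\log D}\frac{2^\ell}\ell\right).$$
Since $D\le n/s$, we have $sdD\le R$, and the last sum is $O\big((n/s)/\log(n/s)\big)$. The total is $O(R)$, and we apply~\eqref{eq:params}.

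\paragraph{Hiding.} Fix $L$ with $|L|\le s$, and call an entry {\em visible} if its row or its column is in $L$. The hiding condition for $L$ involves only visible entries. It thus suffices to show that they are distributed as in the product matrix.

Let $S^{(\ell)}$ be the matrix obtained when the bits at levels up to $\ell$ are fully independent, with the same biases. Then $S^{(\ell_0)}$ is our matrix, and by Lemma~\ref{lem:levels}, $S^{(\log D)}$ is the product matrix. To compare $S^{(\ell-1)}$ with $S^{(\ell)}$, fix all bits above level $\ell$. Given also the bits of level $\ell$, the blocks are independent in both matrices, and have the same distributions. A block with a higher bit set ignores its bit of level $\ell$. Any other block has weight distributed as $\eta_\ell$ or $\mu_{\ell-1}$, according to this bit.

If a block has at most $4\ell$ visible entries, then by Observation~\ref{obs:pattern} and Lemma~\ref{lem:levels} their distribution does not depend on the bit. At most $K_\ell+sd$ blocks remain: those that meet $L$ in more than $4\ell$ positions, and those whose row is in $L$. They form a fixed set, and their bits of level $\ell$ have the same joint distribution in both matrices. Hence, so do the visible entries.
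\end{proof}

\subsection{Completing the Upperbounds}

\begin{theorem}\label{thm:upper}
Let $\hat f$ be a finite randomized function on $\{0,1\}^n$, and let $t<n/2$. Then $\hat f$ has
\begin{enumerate}
\item a $t$-secure constant-round protocol that sends $O(n+t^2)$ messages in expectation on every input, and
\item a $t$-secure constant-round protocol that sends $O(n+\sqrt{nt^3})$ messages in every execution.
\end{enumerate}
The constants do not depend on $\hat f$. For $\SUM$ and for parity, the same holds for all $t\le n$.
\end{theorem}
\begin{proof}
If $16s\le n$, apply Lemma~\ref{lem:reduction} to the matrices of Claim~\ref{clm:product} and Lemma~\ref{lem:bounded}, noting that $t^2\le\sqrt{nt^3}$. Otherwise $n=O(t)$, and we apply Fact~\ref{fact:mpc} to all $n$ parties. In this range, $\SUM$ and parity can instead be computed by additive secret sharing modulo $n+1$ and modulo $2$. This takes $O(n^2)$ messages and is secure against every coalition.
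\end{proof}

\section{Lowerbounds for Symmetric Functions}\label{sec:lower}

Fix $n\ge10$, a symmetric randomized function $\hat f$, and a $t$-secure protocol for it. Let $q_h(o)$ be the probability of output $o$ on inputs of weight $h$. Let $\Delta$ be the largest statistical distance between two of the distributions $q_0,\ldots,q_n$.

Let $W_{ij}$ record the messages between $p_i$ and $p_j$, with their rounds and directions. We write $W_{ij}=\bot$ if there are none, and otherwise call the channel {\em active}. The {\em transcript of $p_i$} is $W_i=(W_{ij})_{j\ne i}$. Our bounds count active channels, so they hold regardless of the number of rounds and the length of the messages.

\paragraph{Main steps of the proof:} In Section~\ref{sec:revealing} we find outputs for which $W_i$ determines $x_i$. In Section~\ref{sec:sparse} we show that sparse vectors that are far apart can be distinguished from few coordinates. In Section~\ref{sec:main} we apply this to the transcript of a party with few neighbors.

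\subsection{Transcripts that Determine Inputs}\label{sec:revealing}

Call an output $o$ {\em geometric} if there is $\lambda>0$ such that $q_h(o)=q_0(o)\lambda^h$ for all $0\le h\le n$. Otherwise, call it {\em revealing}. The next lemma uses the product structure of transcript probabilities, as in~\cite{CK93,BNO}.

\begin{lemma}\label{lem:determine}
Let $o$ be revealing. For every $i$ and $w$, the event that $W_i=w$ and the output is $o$ cannot have positive probability both on an input with $x_i=0$ and on an input with $x_i=1$.
\end{lemma}
\begin{proof}
The event occurs exactly when two things happen. First, $p_i$, on receiving messages according to $w$, sends according to $w$ and outputs $o$. Second, the other parties jointly do the same. These conditions involve independent coins, so the probability of the event has the form $\beta(x_i)\gamma(\x_{-i})$. By security against $\{i\}$, it also has the form $q_{\SUM(\x)}(o)\,\sigma(x_i)$.

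If the lemma fails, then $\beta(0),\beta(1),\sigma(0),\sigma(1)$ are all positive. For every $0\le h<n$, taking $\x_{-i}$ of weight $h$ gives
$$q_h(o)\frac{\sigma(0)}{\beta(0)}=\gamma(\x_{-i})=q_{h+1}(o)\frac{\sigma(1)}{\beta(1)}.$$
Thus $o$ is geometric, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mass}
For some $h\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, the revealing outputs have probability at least $\Delta^2/25$ under $q_h$.
\end{lemma}
\begin{proof}
Let $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$, and let $\eta$ be the larger of the two probabilities. For a geometric $o$ and any $h$, convexity gives $q_h(o)+q_{n-h}(o)\ge q_a(o)+q_b(o)$. Summing over geometric $o$, we see that the revealing outputs have probability at most $2\eta$ under every $q_h$.

For a geometric $o$ with ratio $\lambda$, let
$$\xi(o)=q_0(o)+q_n(o)-q_a(o)-q_b(o)=q_0(o)(1-\lambda^a)(1-\lambda^b)\ge0 .$$
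These numbers sum to at most $2\eta$. Suppose $\lambda\le1$. Since $n\le3a$, we have $1-\lambda^n\le3(1-\lambda^a)\le3(1-\lambda^b)$. So for all $h,h'$,
$$|q_h(o)-q_{h'}(o)|\le q_0(o)(1-\lambda^n)\le3\sqrt{(q_0(o)+q_n(o))\,\xi(o)} .$$
Reversing the order of the weights gives the same final bound when $\lambda>1$. By the Cauchy--Schwarz inequality, the geometric outputs contribute at most $3\sqrt{2\cdot2\eta}$ to $\|q_h-q_{h'}\|_1$. The revealing ones contribute at most $4\eta$. Hence $2\Delta\le6\sqrt\eta+4\eta\le10\sqrt\eta$.
\end{proof}

\subsection{Distinguishing Sparse Vectors}\label{sec:sparse}

For a vector $v$ over a countable alphabet containing $\bot$, let $|v|$ be the number of its entries that differ from $\bot$.

\begin{lemma}\label{lem:sparse}
Let $V,V'$ be random vectors of the same length, at statistical distance at least $1/2$, whose restrictions to any set of at most $\tau$ coordinates are identically distributed. Suppose that $|V|$ and $|V'|$ have expectation at most $d$ and never exceed $D$. Then $d\ge1/4$ and $\tau^2\le CdD$.
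\end{lemma}
\begin{proof}
The distance is at most $\Pr[|V|>0]+\Pr[|V'|>0]\le2d$, so $d\ge1/4$. Put $r=\lceil300d\rceil\le304d$, and choose a Boolean function $\phi$ with $\E\phi(V)-\E\phi(V')\ge1/2$.

Call a function {\em $m$-local} if it is a finite sum of bounded functions, each depending on at most $m$ coordinates. A $\tau$-local function has the same expectation on $V$ and $V'$. We approximate $\phi$ by a local function. Let $v|_A$ be $v$ with the entries outside $A$ replaced by $\bot$, and define the $r$-local function
$$F(v)=\sum_{|A|\le r}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\phi(v|_{A'}).$$
The inner sum vanishes if $v_j=\bot$ for some $j\in A$. By inclusion--exclusion, $F(v)=\phi(v)$ when $|v|\le r$. When $|v|=k>r$,
\begin{equation}\label{eq:growth}
|F(v)|\le2^r\sum_{j\le r}\binom kj\le(2ek/r)^r .
\end{equation}
If $D\le r$, then $F=\phi$ on both supports, and only sets with $|A|\le D$ contribute there. Hence $\tau<D\le\sqrt{rD}$, as required.

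Assume now that $D>r$. We multiply $F$ by a polynomial in $|v|$ that suppresses its growth. Let $u=\lceil\sqrt{22D/r}\rceil$, so that $22D/r\le u^2\le33D/r$, and let $g(k)=\Phi_u(k/D)$. For $0\le k\le D$, Equation~\eqref{eq:fejer} gives $g(k)\in[0,1]$ and $1-33k/r\le g(k)\le r/(22k)$. Let $Q(k)$ be the probability of at least $r$ successes in $2r$ independent trials with success probability $g(k)$. This is a polynomial in $k$ of degree at most $2r(u-1)$. By Markov's inequality and by the union bound, respectively,
$$1-Q(k)\le2(1-g(k))\le66k/r\qquad\mbox{and}\qquad Q(k)\le(4g(k))^r\le\big(r/(2ek)\big)^r .$$

The function $G(v)=F(v)Q(|v|)$ is $2ru$-local. For $|v|\le r$, the first bound gives $|G(v)-\phi(v)|\le66|v|/r$. For $r<|v|\le D$, the second bound and~\eqref{eq:growth} give $|G(v)|\le1$, so the same estimate holds. Therefore,
$$\E G(V)-\E G(V')\ge1/2-132d/r>0,$$
and so $\tau<2ru\le12\sqrt{rD}$.
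\end{proof}

\subsection{The Main Lemma}\label{sec:main}

Let $\x$ have weight $h\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, let $o$ be revealing, and let $U$ be a set of at most $t/4$ parties. Let ${\cal E}$ be the event that the output is $o$ and the transcripts $(W_j)_{j\in U}$ take some given values. Assume that ${\cal E}$ has positive probability on $\x$. Let ${\cal X}$ be the set of inputs of weight $h$ that agree with $\x$ on $U$. By security against $U$, the event ${\cal E}$ has the same probability on all inputs in ${\cal X}$.

\begin{lemma}\label{lem:main}
Suppose that on every input in ${\cal X}$, conditioned on ${\cal E}$, no party outside $U$ ever has more than $D$ active channels. Then on input $\x$, conditioned on ${\cal E}$, the expected number of active channels is at least $c\cdot\min\{n^2,\ n+nt^2/D\}$.
\end{lemma}
\begin{proof}
In this proof, all inputs are in ${\cal X}$ and all probabilities are conditioned on ${\cal E}$. Let $\tau=t-|U|\ge3t/4$. Security against $T\cup U$ implies:
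\begin{quote}
$(*)$ If $T$ is disjoint from $U$ and $|T|\le\tau$, then the distribution of $(W_j)_{j\in T\cup U}$ depends only on the inputs of $T$.
\end{quote}
For $b\in\{0,1\}$, let $I_b=\{i\notin U:x_i=b\}$. Each of these sets has size at least $\lfloor n/2\rfloor-n/4\ge n/5\ge2$.

We first show that the probability $\theta_{ij}$ that the channel $\{i,j\}$ is active is the same on all inputs. If $i$ or $j$ is in $U$, it is determined by ${\cal E}$. Otherwise, by $(*)$, it is a function of the input of $p_i$ alone, and also a function of the input of $p_j$ alone. All four values of this pair of inputs occur in ${\cal X}$, so it is constant.

Let $m$ be the expected number of active channels, and assume $m\le n^2/200$, as otherwise we are done. By averaging, some $i\in I_0$ has expected degree $d=\sum_j\theta_{ij}\le10m/n$, and some $k\in I_1$ has $\theta_{ik}\le5d/n\le1/4$. Let $\y\in{\cal X}$ be $\x$ with entries $i$ and $k$ exchanged. Let $V$ and $V'$ be the vector $(W_{ij})_{j\ne i,k}$ on inputs $\x$ and $\y$, respectively.

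Both $|V|$ and $|V'|$ have expectation at most $d$ and never exceed $D$. Since $W_{ij}$ is a part of $W_j$, property $(*)$ shows that $V$ and $V'$ agree in distribution on any $\tau$ coordinates.

Finally, let $Z$ be the set of vectors that occur with positive probability on input $\x$ together with $W_{ik}=\bot$. Then $\Pr[V\in Z]\ge3/4$. As $x_i\ne y_i$, Lemma~\ref{lem:determine} shows that on input $\y$ a vector of $Z$ cannot occur together with $W_{ik}=\bot$. So $\Pr[V'\in Z]\le1/4$, and the statistical distance is at least $1/2$. Lemma~\ref{lem:sparse} now gives $10m/n\ge d\ge\max\{1/4,\ \tau^2/(CD)\}$.
\end{proof}

\subsection{Completing the Lowerbounds}

\begin{theorem}\label{thm:lower}
Let $n\ge10$, and let $\hat f$ be a symmetric randomized function on $\{0,1\}^n$ with $\Delta>0$. Every $t$-secure protocol for $\hat f$ sends
\begin{enumerate}
\item at least $c\Delta^2(n+t^2)$ messages in expectation on some input, and
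\item at least $c\,(n+\sqrt{nt^3})$ messages with positive probability on some input.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $h$ from Lemma~\ref{lem:mass}. For the first part, fix an input of weight $h$. Apply Lemma~\ref{lem:main} with $U=\emptyset$ and $D=n$ to each revealing $o$ with $q_h(o)>0$, and average over the output.

For the second part, suppose that at most $M$ messages are ever sent. By the first part, $M>0$. Put $D=8M/t$, and fix a revealing $o$ with $q_h(o)>0$. Call a set $U$ {\em busy} if, on some input of weight $h$, there is an execution of positive probability with output $o$ in which every party of $U$ has more than $D$ active channels. The empty set is busy. Every busy set satisfies $|U|D\le2M$, that is, $|U|\le t/4$.

Choose a maximal busy set $U$, together with an input $\x$ and an execution that witness it. Let ${\cal E}$ be the event that the output is $o$ and the transcripts of $U$ are as in this execution. By maximality, on every input in ${\cal X}$ and conditioned on ${\cal E}$, no party outside $U$ ever has more than $D$ active channels. Lemma~\ref{lem:main} gives
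$$M\ge c\cdot\min\left\{n^2,\ n+\frac{nt^3}{8M}\right\}.$$
Since $n+\sqrt{nt^3}\le2n^2$, either case yields $M=\Omega(n+\sqrt{nt^3})$.
\end{proof}

\begin{remark}\label{rem:visible}
\rm Suppose that the view of a coalition also shows which channels are active, and that $t<\lfloor n/2\rfloor$. Then the bound $\Omega(nt)$ returns. Consider an execution on an input of weight $h$ with a revealing output, in which $p_i$ has a set $T$ of at most $t$ neighbors. The coalition $T$ now knows all of $W_i$. Choose $k\notin T$ with $x_k\ne x_i$. By Lemma~\ref{lem:determine}, this view is impossible after $x_i$ and $x_k$ are exchanged, contradicting security. So every such execution has at least $n(t+1)/2$ active channels.
\end{remark}

\section{The Natural Paradigm for Binary-Sum}\label{sec:sum}

Beimel, Nissim, and Omri call a protocol {\em $(t,\eps)$-differentially private} if, for every $T$ with $|T|\le t$, changing one input outside $T$ changes the probability of any set of views of $T$ by a factor of at most $e^\eps$. They prove that with a fixed pattern, a constant number of rounds, and at most $n(t+1)/4$ messages, such a protocol for $\SUM$ has error $\Omega(\sqrt n/\eps)$~\cite[Theorem 5.2]{BNO}. The fixed pattern is essential to this bound, even for protocols built by the natural paradigm.

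\begin{corollary}
Let $n\ge10$, $t<n/2$, and $0<\eps\le1$.
\begin{enumerate}
\item Some symmetric $\eps$-differentially private approximation of\/ $\SUM$ with expected error $O(1/\eps)$ has $t$-secure constant-round protocols with $O(n+t^2)$ messages in expectation, and with $O(n+\sqrt{nt^3})$ messages in the worst case. These protocols are $(t,\eps)$-differentially private.
\item Both message bounds are optimal, up to a constant factor, for $t$-secure protocols computing any symmetric function that on every input is within distance less than $n/2$ of\/ $\SUM$ with probability at least $2/3$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, use the truncated geometric mechanism~\cite{GRS09}. Choose a rational $a\in[e^{-\eps},e^{-\eps/2}]$, add to $\SUM(\x)$ an integer $Y$ with $\Pr[Y=y]$ proportional to $a^{|y|}$, and clip the result to $[0,n]$. This function is finite, symmetric, and $\eps$-differentially private, and its expected error is $O(1/\eps)$. Apply Theorem~\ref{thm:upper}. The view of a coalition can be sampled from its inputs and the output, so it is differentially private as well.

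For the second part, the event that the output is less than $n/2$ has probability at least $2/3$ on $0^n$ and at most $1/3$ on $1^n$. Hence $\Delta\ge1/3$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Randomized response, with its $2n$ messages, is therefore asymptotically cheaper than SFE for every such symmetric approximation exactly when $t=\omega(\sqrt n)$ if messages are counted in expectation, and exactly when $t=\omega(n^{1/3})$ if they are counted in the worst case.

\end{document}
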